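# Random Young diagrams from powers of the permanent: limit shape, edge universality, and bulk statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** While studying moments of permanents, Nezami introduced a probability distribution on Young diagrams built from the row and column permutations of a $k\times t$ table. We ask what a diagram drawn from it looks like. The distribution describes how the monomial $\prod x_{ij}$ decomposes under Howe's $\mathrm{GL}_k\times\mathrm{GL}_t$ duality. More generally, we treat monomials whose exponents are i.i.d. with a fixed law having positive mean and an exponential tail. Let $k\to\infty$ and $t=\lfloor\tau k\rfloor$, with $\tau\ge1$ fixed. **(1)** We expand the distribution exactly in multivariate Meixner polynomials. **(2)** We prove that the longest rows converge to the Airy point process, with constants that depend on the law only through its mean. **(3)** We find the limit shape and the Gaussian fluctuations of polynomial statistics. **(4)** For exponents in $\{0,1\}$, which includes Nezami's distribution, we prove that the discrete sine process appears throughout the bulk, and that the edge is close to that of the Meixner ensemble in total variation.

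**Contents.** 1 Introduction. 2 Background on representation theory and the Meixner ensemble. 3 From permanents to Meixner polynomials. 4 Monomials with i.i.d. exponents. 5 Monomials with zero-one exponents. 6 Summary and open questions.

## 1 Introduction

Many random Young diagrams that come from representation theory fluctuate like eigenvalues of random matrices. In the best understood examples, a diagram is weighted by the dimension or the character of an isotypic subspace, and the weight has a determinantal formula [2, 3, 4].

Permanents lead to a distribution of a different kind. Let $\mathsf R$ and $\mathsf C$ be the sums of the permutations of a $k\times t$ table that preserve its rows and its columns, respectively. Let $\rho_\lambda$ be the irrep of $S_{kt}$ indexed by $\lambda$, and $f^\lambda$ its dimension. Nezami [1, Section 5.1] observed that

$$q(\lambda)=\frac{f^\lambda}{(kt)!}\operatorname{tr}[\rho_\lambda(\mathsf{RC})]\tag{1}$$

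is a probability distribution, and used it to bound the moments of permanents of unitary minors from below. It also gives the character expansion of a power of the permanent. If $U\in U(k)$ is Haar random and $\mathrm{WD}_\lambda(k)=s_\lambda(1^k)$, then

$$\mathbb E_U\operatorname{Perm}(UYU^*)^t=\sum_\lambda q(\lambda)\frac{s_\lambda(Y)}{\mathrm{WD}_\lambda(k)}.\tag{2}$$

The traces in (1) are evaluated in [1] for diagrams with two rows and for a few with three. These are far from typical when $k$ and $t$ are both large. We therefore ask: *what does a diagram drawn from $q$ look like?* Later work such as [5, 6] concerns the permanent itself, and we have not found this question in the literature.

There are three obstacles. (1) The weights are irregular: for $k=t=3$, seven of the twelve possible diagrams have weight zero [1]. (2) Individual weights are hard to evaluate. For $k=t$, the weight of the square diagram is proportional to the squared coefficient of $\prod x_{ij}$ in $\det(x)^k$, whose nonvanishing for even $k$ is a form of the Alon–Tarsi conjecture [7]. (3) The average in (2) stands outside the power, so the generating function does not factor.

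Our results are as follows.

- **For monomials with i.i.d. exponents having an exponential tail,** we determine the edge statistics (Theorem 1.1), and the limit shape and global fluctuations (Theorem 1.2).
- **For exponents in $\{0,1\}$, and in particular for (1),** we also determine the bulk and edge statistics at the scale of single boxes (Theorem 1.3).

### 1.1 Monomials and the Howe duality

The space $\operatorname{Sym}(\mathbb C^k\otimes\mathbb C^t)$ has the orthonormal basis $e_A=\prod x_{ij}^{A_{ij}}/\sqrt{A_{ij}!}$, where $A$ runs over $k\times t$ matrices with entries in $\mathbb N=\{0,1,\dots\}$. By the Howe duality it equals $\bigoplus_\lambda V_\lambda^{U(k)}\otimes V_\lambda^{U(t)}$. Let $\Pi_\lambda$ project onto the summand $\lambda$, and put

$$q_A(\lambda)=\langle e_A,\Pi_\lambda e_A\rangle,\qquad d_\lambda=\operatorname{tr}\Pi_\lambda=\mathrm{WD}_\lambda(k)\,\mathrm{WD}_\lambda(t).$$

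**Standing assumptions.** Fix $\tau\ge1$ and let $t=\lfloor\tau k\rfloor$. Fix a law $\nu$ on $\mathbb N$ with mean $\eta>0$ and $\sum_n\nu(n)e^{cn}<\infty$ for some $c>0$. All limits are taken as $k\to\infty$.

Let $q_\nu$ be the average of $q_A$ over matrices with i.i.d. entries of law $\nu$, and write $\mathbb E_\nu$ for expectation under $q_\nu$. The point mass at $1$ gives (1), by (7) below. The geometric law of mean $\eta$ gives the *Meixner ensemble*

$$\mathrm{Mx}(\lambda)=(1-\xi)^{kt}\xi^{|\lambda|}d_\lambda,\qquad \xi=\frac{\eta}{1+\eta}.$$

We encode a diagram by the set $X=\{\ell_1>\dots>\ell_k\}$, where $\ell_i=\lambda_i+k-i$. Define

$$u_\pm=\big(\sqrt{1+\eta}\pm\sqrt{\eta\tau}\big)^2,\qquad \sigma=\frac{(\xi/\tau)^{1/6}}{1-\xi}\big(\sqrt\tau+\sqrt\xi\big)^{2/3}\big(1+\sqrt{\xi\tau}\big)^{2/3},$$

$$\varrho(u)=\frac1\pi\arccos\frac{(1+2\eta)u+\eta(\tau-1)-1}{2\sqrt{\eta(1+\eta)\,u(u+\tau-1)}}\qquad(u>0).$$

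The argument of $\arccos$ is truncated to $[-1,1]$, and $0<\varrho(u)<1$ exactly when $u_-<u<u_+$.

### 1.2 Edge, limit shape, and bulk

**Theorem 1.1 (Edge universality).** *Let $\lambda\sim q_\nu$. For every fixed $r$, the vector*

$$\left(\frac{\lambda_i-(u_+-1)k}{\sigma k^{1/3}}\right)_{1\le i\le r}$$

*converges in distribution to the $r$ largest points of the Airy point process.*

For example, under (1) with $k=t$, the first row has length about $(2+2\sqrt2)k$. Its fluctuations follow the GUE Tracy–Widom law on the scale $2^{1/6}(1+\sqrt2)^{4/3}k^{1/3}$.

The variance of $\nu$ becomes visible globally. Let $T_j$ be the Chebyshev polynomials, and put

$$W_j=\sum_{i=1}^k2T_j\!\left(\frac{\ell_i-(1+\eta)k-\eta t}{2\sqrt{\eta(1+\eta)kt}}\right),\qquad Y_j=W_j-\mathbb E_{\mathrm{Mx}}W_j,\qquad \delta=\frac{\operatorname{Var}\nu}{\eta(1+\eta)}-1.$$

**Theorem 1.2 (Limit shape and global fluctuations).** *Under $q_\nu$, the empirical measure of $X/k$ converges weakly in probability to $\varrho(u)\,du$. The variables $Y_1,Y_2,\dots$ converge in joint moments to independent Gaussians. These are $N(0,1+\delta)$ for $j=1$, $N(\delta,2)$ for $j=2$, and $N(0,j)$ for $j\ge3$.*

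**Theorem 1.3 (Statistics of single boxes).** *Suppose that $\nu$ is supported on $\{0,1\}$.*

*(a) Let $x_k$ be integers with $x_k/k\to u\in(u_-,u_+)$. For every finite $T\subset\mathbb Z$,*

$$q_\nu(x_k+T\subset X)\longrightarrow\det\left[\frac{\sin\big(\pi\varrho(u)(a-b)\big)}{\pi(a-b)}\right]_{a,b\in T}.$$

*(b) For every real $s$, the total variation distance between the laws of $X\cap[u_+k+sk^{1/3},\infty)$ under $q_\nu$ and under $\mathrm{Mx}$ tends to zero.*

### 1.3 The method and earlier work

We expand $q_\nu/\mathrm{Mx}$ in the orthonormal polynomials of the Meixner ensemble, which are again indexed by diagrams. Each coefficient turns out to be a signed sum of the $q_A$ over matrices with *no entry equal to $1$*. An $m$-point statistic involves only diagrams with at most $m$ diagonal boxes, and we prove exponential decay of these coefficients. For general $\nu$, a counting argument reaches diagrams with $\varepsilon k$ boxes, which suffices at the edge. For zero-one exponents, a sharp inequality for permanents lets us reach all sizes.

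The edge limit of the Meixner ensemble is due to Johansson [2], and we use it as an input. That ensemble is also the RSK shape of a geometric matrix, and [2, Conjecture 1.9] predicts Tracy–Widom fluctuations for other entry laws. Theorem 1.1 is the analogous statement with RSK replaced by the Howe decomposition. It has no implication for RSK itself.

The closest local results that we know are those of Ahn [8] at the edge and Gorin [9] in the bulk. They concern dimension-weighted measures obtained from tensor products, whose generating functions factor. Theorem 1.2 is of the type studied by Bufetov and Gorin [10]. The polynomials that we use appear in [11], and expanding a likelihood ratio in an orthonormal basis is familiar from the low-degree method [12].

## 2 Background on representation theory and the Meixner ensemble

We follow the notation of [1], and refer to [13] for symmetric functions and to [14] for Meixner polynomials. The constants $c,C>0$ may change from line to line. They depend only on $\nu$, $\tau$ and an integer $m\ge1$.

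### 2.1 Young diagrams

Write $[n]_\mu=\prod_{(i,j)\in\mu}(n+j-i)$. For $l(\mu)\le n$,

$$\mathrm{WD}_\mu(n)=\frac{f^\mu[n]_\mu}{|\mu|!}=\prod_{i<j\le n}\frac{\mu_i-\mu_j+j-i}{j-i}.\tag{3}$$

The *rank* of $\mu$ is the number of $i$ with $\mu_i\ge i$.

**Lemma 2.1.** *Let $|\mu|=D$.*

*(a) If $\mu$ has rank at most $m$, then $f^\mu\le(2m)^D$. It has at most $(D+1)^{2m}$ subdiagrams $\alpha$, and each satisfies $s_{\mu/\alpha}(1^n)\le\binom{n+D}{n}^{2m}$.*

*(b) If $l(\mu)\le k$, then $[k]_\mu\ge(k/e)^D$.*

*(c) If $l(\mu)\le L\le n$, then*

$$\mathrm{WD}_\mu(L)\le(1+D)^{L(L-1)/2},\qquad \mathrm{WD}_\mu(n)\ge(1+D)^{-L^2}\prod_{i\le L}\binom{n+\mu_i}{n}.\tag{4}$$

*Proof.* (a) Assign a box to its row if that row is among the first $m$, and to its column otherwise. This splits $\mu$ into at most $2m$ lines. A tableau is determined by the multiset of entries in each line, and a subdiagram by its number of boxes in each line.

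(b) A column of length $h$ contributes at least $k(k-1)\cdots(k-h+1)\ge(k!)^{h/k}\ge(k/e)^h$.

(c) Every factor in the last product of (3) lies in $[1,1+D]$, which gives the first bound. For the second, keep only the factors with $i\le L<j$. For each $i$, these are all but $L$ of the factors of $\binom{n+\mu_i}{n}=\prod_{p=1}^n(\mu_i+p)/p$. ∎

### 2.2 The Howe duality

Let $S(Z)$ denote the action of a matrix $Z$ on a symmetric algebra. On $\operatorname{Sym}(\mathbb C^k\otimes\mathbb C^t)$ it acts through the first factor. Schur's lemma gives

$$\mathbb E_U\,S(UZU^*)=\sum_\lambda\frac{s_\lambda(Z)}{\mathrm{WD}_\lambda(k)}\Pi_\lambda.\tag{5}$$

On $\operatorname{Sym}(\mathbb C^n)$, MacMahon's master theorem states that for small $v=\operatorname{diag}(v_1,\dots,v_n)$,

$$\sum_{a\in\mathbb N^n}v^a\langle e_a,S(Z)e_a\rangle=\det(1-vZ)^{-1}.\tag{6}$$

The coefficient at $a=(1,\dots,1)$ is $\operatorname{Perm}Z$.

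Let $D=|A|$ be the sum of the entries of $A$, and let $A!=\prod A_{ij}!$. List the cells, with multiplicities $A_{ij}$, as $(i_1,j_1),\dots,(i_D,j_D)$. Put $\Omega=\bigotimes_pe_{i_p}$ and $\Omega'=\bigotimes_pe_{j_p}$, with stabilizers $\mathsf R_A,\mathsf C_A\subset S_D$. Then $e_A=(D!A!)^{-1/2}\sum_\pi\pi\Omega\otimes\pi\Omega'$. By the Schur–Weyl duality, $\Pi_\mu$ acts as $\frac{f^\mu}{D!}\sum_\pi\chi_\mu(\pi)\,\pi\otimes1$. Hence, for $|\mu|=D$,

$$q_A(\mu)=\frac{f^\mu}{D!\,A!}\sum_{\pi\in\mathsf R_A,\ \pi'\in\mathsf C_A}\chi_\mu(\pi\pi').\tag{7}$$

For the all-ones matrix this is (1), and (5) then gives (2).

### 2.3 The Meixner ensemble

Put

$$\zeta=\sqrt\xi,\qquad\beta=t-k+1,\qquad g_n=\binom{n+\beta-1}{n},\qquad y(z)=\frac{1+z/\zeta}{1+\zeta z}.$$

The orthonormal polynomials of the weight $w(x)=g_x\xi^x(1-\xi)^\beta$ on $\mathbb N$ are given by

$$\frac{y(z)^x}{(1+\zeta z)^\beta}=\sum_n\sqrt{g_n}\,P_n(x)z^n.\tag{8}$$

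The functions $\phi_n=\sqrt w\,P_n$ form an orthonormal basis of $\ell^2(\mathbb N)$. They satisfy $\phi_n(x)=(-1)^{n+x}\phi_x(n)$ and

$$x\phi_n=a_{n+1}\phi_{n+1}+b_n\phi_n+a_n\phi_{n-1},\quad a_n=\sqrt{\eta(1+\eta)n(n+\beta-1)},\quad b_n=(1+2\eta)n+\eta\beta.\tag{9}$$

By (3), $\mathrm{Mx}(\lambda)=\det[\phi_{k-i}(\ell_j)]^2$. Thus under $\mathrm{Mx}$ the set $X$ is determinantal, with kernel $K(x,x')=\sum_{n<k}\phi_n(x)\phi_n(x')$. By Hadamard's inequality, the number $N$ of points in any set satisfies

$$\mathbb E_{\mathrm{Mx}}\binom Nj\le\frac{(\mathbb E_{\mathrm{Mx}}N)^j}{j!}.\tag{10}$$

We need three facts about $K$.

- **Tail.** There is a constant $\Lambda$ such that $K(x,x)\le e^{-cx}$ for $x\ge\Lambda k$. Indeed, for any fixed $\epsilon>0$, Cauchy's estimate on a small circle in (8) gives $|P_n(x)|\le e^{O(k)+\epsilon x}$ for $n<k$. The same bound holds for $g_x$.
- **Edge** [2, Sections 3 and 5]. Let $x(s)=\lfloor u_+k+s\sigma k^{1/3}\rfloor$. Then $\sigma k^{1/3}K(x(s),x(s'))$ converges locally uniformly to the Airy kernel, and $\limsup_k\sum_{x\ge x(s)}K(x,x)\to0$ as $s\to\infty$. By (10), the counts $N(s)=|X\cap[x(s),\infty)|$ converge under $\mathrm{Mx}$, with all joint moments, to those of the Airy process.
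- **Bulk.** If $x_k/k\to u>0$, then $K(x_k+a,x_k+b)$ converges to the sine kernel of Theorem 1.3.

The bulk limit follows by the operator method of [3]. By (9) and the symmetry of $\phi_n(x)$, the operator $\mathcal D\phi_n=n\phi_n$ is the Jacobi matrix with entries $b_x$ and $-a_x$. After a shift by $x_k$, the operator $\mathcal D/k$ converges on finitely supported vectors to the operator on $\ell^2(\mathbb Z)$ with symbol

$$(1+2\eta)u+\eta(\tau-1)-2\sqrt{\eta(1+\eta)u(u+\tau-1)}\,\cos\vartheta.$$

The limit is bounded and has no eigenvalues. So the spectral projections $K=\mathbf 1\{\mathcal D/k<1\}$ converge strongly [15, Theorems VIII.24–25] to the projection onto the frequencies $|\vartheta|<\pi\varrho(u)$.

## 3 From permanents to Meixner polynomials

For $l(\mu)\le k$, put $n_i=\mu_i+k-i$ and

$$\mathcal M_\mu(\lambda)=\frac{\det[P_{n_i}(\ell_j)]}{\det[P_{k-i}(\ell_j)]}.$$

This is a symmetric polynomial in $\ell$ whose leading part is a nonzero multiple of $s_\mu(\ell)$. The $\mathcal M_\mu$ form an orthonormal basis of $L^2(\mathrm{Mx})$. We write $\hat q(\mu)=\mathbb E_\nu\mathcal M_\mu$.

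Define numbers $\gamma_j$ and a diagonal operator $\Gamma$ by

$$\sum_j\gamma_jz^j=\sum_b\nu(b)\frac{y(z)^b}{1+\zeta z},\qquad \Gamma e_A=\gamma^Ae_A,\qquad\gamma^A=\prod_{i,j}\gamma_{A_{ij}}.$$

The series is analytic near $0$ because $\nu$ has an exponential tail. Expanding $y(z)=1+\frac{\zeta z}{\eta(1+\zeta z)}$ gives

$$\gamma_0=1,\qquad\gamma_1=0,\qquad\gamma_2=\delta/2,\qquad|\gamma_j|\le C^j.\tag{11}$$

**Theorem 3.1 (Expansion formula).** *For every $\mu$ with $l(\mu)\le k$,*

$$\hat q(\mu)=\frac{\operatorname{tr}[\Pi_\mu\Gamma]}{\sqrt{d_\mu}}=\frac1{\sqrt{d_\mu}}\sum_{|A|=|\mu|}\gamma^Aq_A(\mu).\tag{12}$$

We use this formula in Sections 4 and 5 to prove the main estimate of the paper.

**Theorem 3.2 (Decay of the coefficients).** *For every $m$ there are $\varepsilon,c,C>0$ such that $|\hat q(\mu)|\le Ce^{-c|\mu|}$ for all $k$ and all $\mu$ of rank at most $m$, provided that (a) $|\mu|\le\varepsilon k$, or (b) $\nu$ is supported on $\{0,1\}$.*

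Before the proofs, we show how this estimate controls local statistics. Norms $\|\cdot\|_p$ refer to $\mathrm{Mx}$. A statistic has *order at most $m$* if it has the form $\sum_{T\subset X,\,|T|\le m}f(T)$, with $f$ of at most polynomial growth. A *window* is a sequence of sets of one of two forms:

- $S_k=x_k+T$, where $T$ is a fixed finite set and $x_k/k$ converges;
- $S_k=[x_k,\infty)$, where $x_k/k\to u_+$.

**Corollary 3.3 (Transfer).** *Let $S_k$ be a window, and let $F'_k$ be functions of $X\cap S_k$ with $\|F'_k\|_4$ bounded. Let $F_k$ have order at most $m$ and satisfy $\|F_k-F'_k\|_2\to0$. Assume either that $F_k$ is a symmetric polynomial in $\ell$ of degree $o(k)$, or that $\nu$ is supported on $\{0,1\}$. Then $\mathbb E_\nu F_k-\mathbb E_{\mathrm{Mx}}F'_k\to0$.*

*Proof.* Write $\hat F(\mu)=\mathbb E_{\mathrm{Mx}}[F\mathcal M_\mu]$. Then $\mathbb E_\nu F_k=\sum_\mu\hat q(\mu)\hat F_k(\mu)$. In the first case this is a finite sum over $|\mu|\le\deg F_k$. In the second it is Parseval's identity, since $q_\nu$ has finite support.

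We have

$$\hat F_k(\mu)=\frac1{k!}\sum_{\ell\in\mathbb N^k}F_k(\ell)\det[\phi_{n_i}(\ell_j)]\det[\phi_{k-i}(\ell_j)].$$

Suppose $\mu$ has rank greater than $m$, so that more than $m$ of the $n_i$ are at least $k$. Expand $F_k$ and both determinants. In each term, one of these $\phi_{n_i}$ is evaluated at a variable on which $f$ does not depend. The sum over that variable vanishes by orthogonality. Hence $\hat F_k(\mu)=0$, and Theorem 3.2 gives, for large $k$,

$$|\mathbb E_\nu F_k-\mathbb E_{\mathrm{Mx}}F_k|\le C\sum_{\mu\ne\emptyset}e^{-c|\mu|}|\hat F_k(\mu)|.$$

By dominated convergence, it remains to show that $\hat F'_k(\mu)\to0$ for each fixed $\mu\ne\emptyset$. Truncating $F'_k$ at height $M$ changes this coefficient by at most $\|F'_k\|_4^2/M$, so we may assume $|F'_k|\le M$.

Identify square-summable functions on finite subsets of $\mathbb N$ with the exterior algebra of $\ell^2(\mathbb N)$. With $\Psi_\mu=\phi_{n_1}\wedge\dots\wedge\phi_{n_k}$, we have $\hat F'_k(\mu)=\langle\Psi_\mu,F'_k\Psi_\emptyset\rangle$. Let $\iota(\phi)$ be the adjoint of $\phi\wedge{}$. It has norm $\|\phi\|$, and it commutes with $F'_k$ if $\phi$ vanishes on $S_k$. Since $n_1\ge k$, we have $\iota(\phi_{n_1})\Psi_\emptyset=0$. Therefore

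$$|\hat F'_k(\mu)|\le\big\|[\iota(\phi_{n_1}),F'_k]\Psi_\emptyset\big\|\le2M\,\|\mathbf 1_{S_k}\phi_{n_1}\|.$$

By (9), the moments of $x/k$ under the probability $\phi_{n_1}(x)^2$ converge to those of the arcsine law on $[u_-,u_+]$. This law has no atoms, so the right side tends to zero. ∎

### 3.1 Proof of Theorem 3.1

Define $\gamma_j(b)$ by $\sum_j\gamma_j(b)z^j=y(z)^b/(1+\zeta z)$. We claim that for $b\in\mathbb N^n$ and small $n\times n$ matrices $Z$,

$$\frac{\langle e_b,S(y(Z))e_b\rangle}{\det(1+\zeta Z)}=\sum_{a\in\mathbb N^n}\langle e_a,S(Z)e_a\rangle\prod_i\gamma_{a_i}(b_i).\tag{13}$$

Multiply by $v^b$ and sum over $b$, for small $v$. In one variable, $\sum_bv^b\gamma_j(b)=(v/\zeta-\zeta)^j(1-v)^{-j-1}$. So (6) turns both sides into $\det\big(1-v-(v/\zeta-\zeta)Z\big)^{-1}$, which proves the claim.

Now multiply (13) over the columns of a $k\times t$ matrix $B$. Put $Z=U\operatorname{diag}(z)U^*$ and average using (5). With $y_i=y(z_i)$, we obtain

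$$\sum_\lambda q_B(\lambda)\frac{s_\lambda(y)}{\mathrm{WD}_\lambda(k)\prod_i(1+\zeta z_i)^t}=\sum_\mu\frac{s_\mu(z)}{\mathrm{WD}_\mu(k)}\sum_{|A|=|\mu|}q_A(\mu)\prod_{i,j}\gamma_{A_{ij}}(B_{ij}).\tag{14}$$

We have $y_i-y_j=\frac{\zeta(z_i-z_j)}{\eta(1+\zeta z_i)(1+\zeta z_j)}$. Thus, up to a constant factor, $s_\lambda(y)\prod_i(1+\zeta z_i)^{-t}$ equals

$$\frac{\det[y_i^{\ell_j}(1+\zeta z_i)^{-\beta}]}{\prod_{i<j}(z_i-z_j)}=\sum_\mu s_\mu(z)\det[P_{n_i}(\ell_j)]\prod_i\sqrt{g_{n_i}},$$

where we used (8) and the Cauchy–Binet formula. Divide by the value at $z=0$, and note that $\prod_ig_{n_i}/g_{k-i}=[t]_\mu/[k]_\mu$. The fraction on the left of (14) becomes

$$\sum_\mu s_\mu(z)\sqrt{\frac{\mathrm{WD}_\mu(t)}{\mathrm{WD}_\mu(k)}}\;\mathcal M_\mu(\lambda).$$

Compare the coefficients of $s_\mu(z)$ in (14), and then average over $B$. All the terms are integrable because $\nu$ has all moments. This gives (12). ∎

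## 4 Monomials with i.i.d. exponents

We first prove Theorem 3.2(a), and then deduce Theorems 1.1 and 1.2.

### 4.1 A counting problem

Call $A$ *admissible* if none of its entries equals $1$. By (11), only admissible matrices contribute to (12).

Let $A$ have total $D$, row sums $r_i$ and column sums $c_j$. Give row $i$ a set of $r_i$ tokens and column $j$ a set of $c_j$ tokens. Match row tokens to column tokens uniformly at random. The probability that the table of matched pairs equals $A$ is the Fisher–Yates weight

$$\mathrm{FY}(A)=\frac{\prod_ir_i!\prod_jc_j!}{D!\,A!}.$$

Let $\mu$ have $D\ge1$ boxes and rank at most $m$. Use $|\chi_\mu|\le f^\mu$ in (7), followed by (3) and Lemma 2.1(a, b). This gives

$$\frac{|\gamma^A|\,q_A(\mu)}{\sqrt{d_\mu}}\le C^D\frac{(f^\mu)^2}{\mathrm{WD}_\mu(k)}\mathrm{FY}(A)\le\Big(\frac{CD}{k}\Big)^D\mathrm{FY}(A).\tag{15}$$

**Lemma 4.1.** *Fix the margins. Consider the event that at least $n$ columns contain an entry $\ge2$ lying in a row of sum at most $h$. Its $\mathrm{FY}$-probability is at most $2^D(e^2h/D)^n$.*

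*Proof.* Choose two tokens in each of $n$ columns, in at most $2^D$ ways. For each pair, choose two ordered partners within one row of sum at most $h$, in at most $Dh$ ways. The resulting assignment has probability at most $(D-2n)!/D!\le(e/D)^{2n}$. ∎

*Proof of Theorem 3.2(a).* Let $D\le\varepsilon k\le k$. Group the admissible matrices by their numbers $a$ and $b$ of nonzero rows and columns. Both are at most $D/2$. The number of possible margins is at most $\binom ka\binom tb4^D\le C^D(k/D)^{a+b}$. By (15), the group $(a,b)$ contributes at most

$$C^D(D/k)^{D-a-b}\max_{\text{margins}}\mathrm{FY}(A\text{ is admissible}).\tag{16}$$

If $a+b\le7D/8$, this is at most $(C\varepsilon^{1/8})^D$.

Suppose that $a+b>7D/8$. At least $3a-D$ rows have sum exactly $2$. There are at most $D/2$ nonzero entries in all, so at most $3D/2-3a$ of them lie in other rows. The number of columns that meet a row of sum $2$ is therefore at least

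$$b+3a-\tfrac32D\ge3(a+b)-\tfrac52D>D/8.$$

By Lemma 4.1, the probability in (16) is at most $2^D(2e^2/D)^{D/8}$. (This bound is trivial when $D<2e^2$.) Summing over the groups,

$$|\hat q(\mu)|\le D^2C^D\big(\varepsilon^{D/8}+D^{-D/8}\big),$$

with $C$ independent of $\varepsilon$. Taking $\varepsilon$ small finishes the proof. ∎

The same grouping identifies the limit of each coefficient. Let $\langle\cdot,\cdot\rangle$ be the Hall inner product, and let $h_2=(p_1^2+p_2)/2$.

**Lemma 4.2.** *For fixed $\mu$, $\hat q(\mu)\to\langle e^{\delta h_2},s_\mu\rangle$.*

*Proof.* By (16), only the group $a=b=D/2=:n$ survives. It consists of $(1+o(1))(kt)^n/n!$ matrices, each twice a partial permutation matrix. For these, $\mathsf R_A=\mathsf C_A\cong S_2^n$, and (7) gives $q_A(\mu)=2^nf^\mu\langle h_2^n,s_\mu\rangle/D!$. Also $\gamma^A=(\delta/2)^n$ and $\sqrt{d_\mu}\sim(kt)^nf^\mu/D!$. So the limit is $\delta^n\langle h_2^n,s_\mu\rangle/n!$. For odd $D$ the limit is zero. ∎

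### 4.2 The edge: proof of Theorem 1.1

We trap the count $N(s)$ between polynomials of degree $n=\lceil k^{9/10}\rceil$.

Choose smooth functions $0\le\psi^-\le\mathbf 1_{[x(s),\infty)}\le\psi^+\le1$ that agree outside $E=\{x:|x-x(s)|\le k^{1/6}\}$ and have $r$-th derivatives $O(k^{-r/6})$. By Jackson's theorem, polynomials $Q^\pm$ of degree at most $n$ approximate them on $[0,8\Lambda k]$ within $O((k/n)^rk^{-r/6})$. For $r=31$ and large $k$, this error is below $k^{-2}$. Beyond that interval, Chebyshev's extremal inequality gives $|Q^\pm(x)|\le2\big(x/(2\Lambda k)\big)^n$. Hence

$$f^\pm(x)=Q^\pm(x)\pm k^{-2}\pm3\Big(\frac{x}{2\Lambda k}\Big)^n$$

satisfy $f^-\le\mathbf 1_{[x(s),\infty)}\le f^+$ on all of $\mathbb N$.

The gap $f^+-f^-$ is at most $\mathbf 1_E+5k^{-2}$ for $x\le\Lambda k$, and at most $Ce^{nx/(\Lambda k)}$ for larger $x$. Put $F(s)=\sum_if^+(\ell_i)$ and $G(s)=\sum_i(f^+-f^-)(\ell_i)$. For every fixed $p\ge1$,

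$$\|G(s)\|_p\le\big\||X\cap E|\big\|_p+\frac5k+C\sum_{x>\Lambda k}e^{nx/(\Lambda k)}K(x,x)^{1/p}\longrightarrow0.$$

Here we used $\mathbb E_{\mathrm{Mx}}|X\cap E|=O(k^{-1/6})$, the bound (10), and the tail estimate for $K$.

Fix $s_1,\dots,s_m$, with repetitions allowed. Since $0\le F(s)-N(s)\le G(s)$,

$$\prod_aF(s_a)-H\le\prod_aN(s_a)\le\prod_aF(s_a),\qquad H=\sum_aG(s_a)\prod_{b\ne a}F(s_b).$$

Hölder's inequality gives $\|H\|_2\to0$. Both bounds are polynomials of degree at most $mn=o(k)$ and have order at most $m$. Apply Corollary 3.3 to each of them, with $F'_k=\prod_aN(s_a)$.

It follows that the joint moments of the counts under $q_\nu$ converge to those of the Airy process. By (10), the limiting moments determine the joint law. Since $\ell_i\ge x(s)$ is equivalent to $N(s)\ge i$, the theorem follows. ∎

### 4.3 Global statistics: proof of Theorem 1.2

Write $W_j=\sum_iw_j(\ell_i)$, and let $B$ be the matrix of multiplication by $w_j$ in the basis $\phi_n$. By (9), $B$ has bandwidth $j$, and $B_{k+a,k+b}\to\mathbf 1\{|a-b|=j\}$ for fixed integers $a,b$.

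Multiplying $\Psi_\mu$ by $W_j$ applies $B$ to one factor at a time. Fix $\mu$. After centering, the diagonal contribution is $\sum_{i\le l(\mu)}(B_{n_in_i}-B_{k-i,k-i})$, which tends to zero. Every other contribution moves some $n_i$ to an unoccupied index, and there are boundedly many such moves. In the limit only the moves by $\pm j$ remain. They add or remove a border strip, with the sign of the Murnaghan–Nakayama rule.

Under the identification $\mathcal M_\mu\leftrightarrow s_\mu$, multiplication by $Y_j$ therefore converges to $p_j+j\,\partial/\partial p_j$. By Lemma 4.2, the joint moments converge, and their limits have the formal generating function

$$\Big\langle e^{\delta h_2},\ e^{\sum_jz_j(p_j+j\,\partial/\partial p_j)}1\Big\rangle=e^{\sum_jjz_j^2/2}\Big\langle e^{\delta h_2},e^{\sum_jz_jp_j}\Big\rangle=\exp\Big(\sum_j\frac{jz_j^2}2+\frac{\delta z_1^2}2+\delta z_2\Big).$$

This is the claimed Gaussian limit.

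In particular $Y_j/k\to0$ in probability. So the moments of the empirical measure of $X/k$ have the same limits as their expectations under $\mathrm{Mx}$. By the bulk limit of $K$, its tail estimate and dominated convergence, these limits are the moments of the compactly supported density $\varrho$. ∎

## 5 Monomials with zero-one exponents

If $\nu$ is supported on $\{0,1\}$, then $\sum_j\gamma_jz^j=(1+2\zeta z)/(1+\zeta z)^2$, so $\gamma_j=(1-j)(-\zeta)^j$. By (12), $\hat q(\mu)$ is $(2\xi)^{|\mu|/2}$ times its value for the point mass at $1$, and $2\xi\le1$.

It is therefore enough to prove Theorem 3.2(b) for the distribution (1). We take $\zeta=2^{-1/2}$ in Sections 5.1 and 5.2. Since $|j-1|\le2^{2j/5}$ for all $j\in\mathbb N$,

$$|\gamma_j|\le\theta^j,\qquad\theta=2^{-1/10}<1.\tag{17}$$

### 5.1 A permanent inequality and cancellation along rows

When $t/k$ is large, we need cancellation among matrices that are concentrated in a few rows. It comes from the following inequality, which is an equality at $Q=2^{-1/2}\cdot1$.

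**Lemma 5.1.** *If $Q$ is an $L\times L$ matrix with $\|Q\|<1$, then*

$$|\operatorname{Perm}Q|^2\det(1-Q^*Q)\le4^{-L}.$$

*Proof.* Let $g$ be a standard complex Gaussian vector, and let $\omega_i=g_i/|g_i|$. The phase version of Glynn's formula [16] is $\operatorname{Perm}Q=\mathbb E\prod_i\bar\omega_i(Q\omega)_i$. Put $H=Q^*Q-\frac12$. Since $x\le2^{-1/2}e^{x^2-1/2}$,

$$|\operatorname{Perm}Q|\le2^{-L/2}\,\mathbb E\,e^{\omega^*H\omega}.$$

Let $\kappa=4/\pi=(\mathbb E|g_1|)^{-2}$. Then $\omega^*H\omega=\kappa\,\mathbb E[g^*Hg\mid\omega]-(\kappa-1)\operatorname{tr}H$, and Jensen's inequality gives

$$\mathbb E\,e^{\omega^*H\omega}\le e^{-(\kappa-1)\operatorname{tr}H}\det(1-\kappa H)^{-1}.$$

The eigenvalues of $H$ lie in $[-\frac12,\frac12)$. On this interval, the function $\log(1-\kappa x)+(\kappa-1)x-\frac12\log(1-2x)$ vanishes at $0$ and has derivative

$$x\cdot\frac{2-\kappa^2+2\kappa(\kappa-1)x}{(1-2x)(1-\kappa x)}.$$

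The numerator of the fraction is at least $2+\kappa-2\kappa^2>0.03$, so the function is nonnegative. Consequently

$$\mathbb E\,e^{\omega^*H\omega}\le\det(1-2H)^{-1/2}=2^{-L/2}\det(1-Q^*Q)^{-1/2},$$

which proves the lemma. ∎

Now consider $\Gamma$ on $\operatorname{Sym}(\mathbb C^L\otimes\mathbb C^n)$, where $L\le n$. Its average under conjugation by $U(n)$ has the form $\bigoplus_\alpha G_\alpha\otimes1$, where $G_\alpha$ is a Hermitian operator on $V_\alpha^{U(L)}$.

**Lemma 5.2.** $\|G_\alpha\|\le(n+|\alpha|+1)^{L^2}\,\mathrm{WD}_\alpha(n)^{-1/2}$.

*Proof.* For $\|Z\|<1$, let $\Phi(Z)=\operatorname{tr}[\Gamma S(Z)]$ on $\operatorname{Sym}(\mathbb C^L)$. By (13) and analytic continuation,

$$\Phi(Z)=\frac{2^{L/2}\operatorname{Perm}Q}{\det(1+\zeta Z)},\qquad Q=(\zeta+Z)(1+\zeta Z)^{-1}.$$

Here $1-Q^*Q=\frac12(1+\zeta Z^*)^{-1}(1-Z^*Z)(1+\zeta Z)^{-1}$. Thus Lemma 5.1 gives $|\Phi(Z)|^2\le\det(1-Z^*Z)^{-1}$.

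Let $\sigma_\alpha$ be the action on $V_\alpha^{U(L)}$. Taking the trace over $n$ columns gives

$$\Phi(Z)^n=\sum_\alpha\mathrm{WD}_\alpha(n)\operatorname{tr}[G_\alpha\sigma_\alpha(Z)].$$

Let $Z=U\operatorname{diag}(\sqrt{x_i})\,U'$, with $U,U'$ independent and Haar random in $U(L)$, and average the squared modulus. By Schur orthogonality, each $\alpha$ satisfies

$$\frac{\mathrm{WD}_\alpha(n)^2}{\mathrm{WD}_\alpha(L)^2}\,s_\alpha(x)\operatorname{tr}[G_\alpha^2]\le\prod_{i\le L}(1-x_i)^{-n}.$$

Choose $x_i=\alpha_i/(n+\alpha_i)$. We have $s_\alpha(x)\ge\prod_ix_i^{\alpha_i}$. Also $\binom{n+\alpha_i}{n}x_i^{\alpha_i}(1-x_i)^n\ge(n+\alpha_i+1)^{-1}$, since this is the largest term of a binomial distribution. Therefore

$$\|G_\alpha\|^2\,\mathrm{WD}_\alpha(n)^2\le\mathrm{WD}_\alpha(L)^2(n+|\alpha|+1)^L\prod_i\binom{n+\alpha_i}{n},$$

and (4) finishes the proof. ∎

### 5.2 Proof of Theorem 3.2(b)

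Let $\mu$ have $D$ boxes and rank at most $m$. By (12), (17) and Lemma 2.1(a),

$$|\hat q(\mu)|\le\theta^D\sqrt{d_\mu}\le\theta^D\binom{t+D}{t}^{2m}.$$

This is at most $\theta^{D/2}$ when $D\ge Mk$, for a large constant $M$. Part (a) covers $D\le\varepsilon k$. It remains to prove $|\hat q(\mu)|\le e^{-ck}$ for $\varepsilon k\le D\le Mk$ and large $k$, since the finitely many other cases can be absorbed in $C$. All error terms below are uniform in $\mu$.

**Step 1: reduction to few rows and columns.** Call a row of $A$ *heavy* if its sum exceeds $k^{2/3}$. Let $I(A)$ be the set of heavy rows, so that $|I(A)|\le Mk^{1/3}$. Let $J(A)$ be the set of columns with a nonzero entry outside the heavy rows.

There are $e^{O(k)}$ possible margins. By (15) and Lemma 4.1, the admissible matrices with $|J(A)|\ge k/\sqrt{\log k}$ contribute at most $\exp\big(O(k)-\frac13k\sqrt{\log k}\big)$ to (12).

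Only $e^{o(k)}$ pairs $(I,J)$ remain. Fix one of them, and put $L=|I|$ and $n=t-|J|$. For large $k$ we have $L\le n$. Let $P$ project onto the span of the $e_A$ with $|A|=D$, $I(A)=I$ and $J(A)=J$. It suffices to show that

$$d_\mu^{-1/2}\,|\operatorname{tr}[\Pi_\mu P\Gamma]|\le e^{-ck}.\tag{18}$$

**Step 2: averaging the heavy rows.** These matrices vanish on $I^c\times J^c$. Write $A=(B,A')$, where $B$ consists of the columns in $J$ and $A'$ is the $I\times J^c$ block. For fixed $B$, the conditions defining $P$ involve $A'$ only through its row sums. Thus

$$P\Gamma=\sum_B\gamma^B\,|e_B\rangle\langle e_B|\otimes P_B\Gamma',$$

where $\Gamma'$ is the operator $\Gamma$ on $\operatorname{Sym}(\mathbb C^L\otimes\mathbb C^n)$, and $P_B$ is a projector that depends only on row sums.

The group $U(n)$, acting on the columns outside $J$, commutes with $\Pi_\mu$ and with every $P_B$. Inside the trace we may therefore replace $\Gamma'$ by $\bigoplus_\alpha G_\alpha\otimes1$. Let $\Pi'_\alpha$ project onto the block $\alpha$. The projector $P_B$ preserves this block and commutes with $G_\alpha\otimes1$. Since $\Pi_\mu\ge0$, (17) gives

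$$|\operatorname{tr}[\Pi_\mu P\Gamma]|\le\sum_{l(\alpha)\le L}\theta^{D-|\alpha|}\|G_\alpha\|\operatorname{tr}[\Pi_\mu(1\otimes\Pi'_\alpha)],\tag{19}$$

where $1$ is the identity on $\operatorname{Sym}(\mathbb C^k\otimes\mathbb C^{|J|})$.

**Step 3: computing the trace.** The projector $\Pi'_\alpha$ has range $V_\alpha^{U(L)}\otimes V_\alpha^{U(n)}\subset V_\alpha^{U(k)}\otimes V_\alpha^{U(n)}$. Average over $U(k)$, which commutes with $\Pi_\mu$. This replaces $\Pi'_\alpha$ by $\mathrm{WD}_\alpha(L)/\mathrm{WD}_\alpha(k)$ times the projector onto the larger space.

By Pieri's rule, $V_\mu^{U(k)}$ occurs $s_{\mu/\alpha}(1^{|J|})$ times in $\operatorname{Sym}(\mathbb C^k)^{\otimes|J|}\otimes V_\alpha^{U(k)}$. Hence

$$\operatorname{tr}[\Pi_\mu(1\otimes\Pi'_\alpha)]=\frac{\mathrm{WD}_\alpha(L)}{\mathrm{WD}_\alpha(k)}\,\mathrm{WD}_\alpha(n)\,s_{\mu/\alpha}(1^{|J|})\,\mathrm{WD}_\mu(k).$$

In particular, only $\alpha\subset\mu$ contribute.

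**Step 4: the bound.** Since $L$ and $|J|$ are $o(k)$, Lemma 2.1(a) bounds $\mathrm{WD}_\alpha(L)$, $s_{\mu/\alpha}(1^{|J|})$ and the number of $\alpha$ by $e^{o(k)}$. Since $L^2\log k=o(k)$, Lemma 5.2 gives $\|G_\alpha\|\le e^{o(k)}\mathrm{WD}_\alpha(n)^{-1/2}$. As $n\le t$, each term of (19), divided by $\sqrt{d_\mu}$, is at most

$$e^{o(k)}\,\frac{\theta^{D-|\alpha|}}{\sqrt{\mathrm{WD}_\alpha(k)}}\left(\frac{[t]_\alpha[k]_\mu}{[k]_\alpha[t]_\mu}\right)^{1/2}\le e^{o(k)}\,\frac{\theta^{D-|\alpha|}}{\sqrt{\mathrm{WD}_\alpha(k)}}.$$

The last inequality uses $\alpha\subset\mu$ and $k\le t$.

If $|\alpha|\le D/2$, the numerator is at most $\theta^{\varepsilon k/2}$. Otherwise, $|\alpha|\le m\alpha_1+mL$ forces $\alpha_1\ge D/(3m)$ for large $k$, and (4) gives

$$\mathrm{WD}_\alpha(k)\ge e^{-o(k)}\binom{k+\alpha_1}{k}\ge e^{-o(k)}\,2^{\min(k,\alpha_1)}.$$

In both cases the term is at most $e^{-ck}$, which proves (18). ∎

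### 5.3 Proof of Theorem 1.3

(a) The indicator of $x_k+T\subset X$ has order at most $|T|$. Apply Corollary 3.3 and the bulk limit of $K$.

(b) Let $S_k$ be the half-line in the statement, and let $N=|X\cap S_k|$. The edge estimates for $K$ give $\mathbb E_{\mathrm{Mx}}N\le C_s$. Let $F$ be any function of $X\cap S_k$ with $|F|\le1$, possibly depending on $k$. Möbius inversion gives $F=\sum_{T\subset X\cap S_k}f(T)$, with $|f(T)|\le2^{|T|}$.

Let $F^{(m)}$ keep the terms with $|T|\le m$. For $N>m\ge j$ we have $\binom Nj\le\binom{m+1}j\binom N{m+1}$, so

$$|F-F^{(m)}|\le\mathbf 1_{N>m}\Big(1+\sum_{j\le m}2^j\binom Nj\Big)\le3^{m+1}\binom N{m+1}.$$

By (10), Corollary 3.3 applies to both $F^{(m)}$ and $\binom N{m+1}$. Therefore

$$\limsup_k|\mathbb E_\nu F-\mathbb E_{\mathrm{Mx}}F|\le\frac{2(3C_s)^{m+1}}{(m+1)!}.$$

Letting $m\to\infty$ proves the claim. ∎

## 6 Summary and open questions

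For tables of any fixed aspect ratio, the distribution (1) has the limit shape, the Airy edge and the sine statistics of the Meixner ensemble. The first two conclusions hold for all i.i.d. exponents with positive mean and an exponential tail. Our arguments leave the following questions open.

- Does Theorem 1.3 hold for every such law $\nu$? We control diagrams with more than $\varepsilon k$ boxes only for zero-one exponents, through (17) and Lemma 5.1.
- Is (1) contiguous to the Meixner ensemble conditioned on $|\lambda|=kt$? Our estimates do not cover statistics whose order grows with $k$.
- Which diagrams dominate when $\operatorname{tr}[\rho_\lambda(\mathsf{RC})]$ is replaced by $\operatorname{tr}[\rho_\lambda(\mathsf{RCRC})]$, weighted as in the expansion of $\mathbb E|\operatorname{Perm}U|^{2t}$ in [1], and $t$ is proportional to $k$?
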